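# Optimization of t-norm Forms on Interval Domain: Hardness for Every t-norm and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximization of a t-norm form over the unit box. Hladík, Černý and Kreinovich stated that this problem is NP-hard for Lipschitz continuous t-norms. We prove NP-hardness for arbitrary t-norms, with no continuity or computability assumption and with only $n^\varepsilon$ nonzero entries (under Turing reductions when the t-norm varies from term to term). Then we fix one t-norm and restrict the signs of the diagonal and of the off-diagonal entries. For every t-norm and every such restriction, either linear programming approximates the optimum to any accuracy relative to the total size of the coefficients, or some fixed accuracy is NP-hard. With an unrestricted diagonal, the tractable t-norms are the 1-Lipschitz ones for nonnegative off-diagonal entries, and the drastic t-norm alone for nonpositive ones. The classification rests on a dichotomy for forms built from linear terms and any family of continuous interactions. It is an interval counterpart of the finite-domain theorem of Thapper and Živný.**

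## I. Introduction

This paper continues the work of Hladík, Černý and Kreinovich [6] on bounding a function of interval data whose inputs interact in pairs. For convex quadratic forms, they showed that maximization is polynomial with $O(\log n)$ off-diagonal entries and NP-hard with $n^\varepsilon$ of them. They then replaced the products $x_ix_j$ by t-norms and stated NP-hardness under a Lipschitz assumption [6, Proposition 3]. Later work on the quadratic case covers fixed rank [7] and bounded treewidth [5]. We know of no later result on t-norm forms.

Our question is which properties of the interaction decide the complexity. We give three answers, all on the domain $[0,1]^n$.

- Hardness needs no regularity. It holds for every t-norm (Proposition 1) and, under Turing reductions, for every assignment of t-norms to pairs of inputs (Proposition 2).
- For any family of continuous interactions, used with nonnegative weights and arbitrary linear terms, either the basic linear programming relaxation has no gap or approximation to some fixed accuracy is NP-hard. Bounded upper semicontinuous interactions are also covered if square terms of at least one sign are allowed (Proposition 3).
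- For every t-norm, each sign restriction on the entries gives a class that is either approximable to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, or NP-hard to approximate. Seven of the nine cases have an explicit criterion for all t-norms (Proposition 4).

The closest earlier result to Proposition 3 is due to Thapper and Živný [13], building on [9]. They proved that a finite family of rational-valued cost functions on a *finite* domain is either solved by the basic relaxation or NP-hard. Discretization does not transfer this to an interval, because a form need not be able to confine its variables to a grid. For example, penalties $\max\{0,x_i+x_j-1\}$ give an NP-hard problem on $\{0,1\}^n$ and a linear program on $[0,1]^n$. On infinite domains, sufficient conditions for exactness of the relaxation are known [2], [3]. To our knowledge, the dichotomy on an interval is new. Its proof does not use [13], but unlike [13] it needs linear terms.

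Throughout, $\alpha(G)$ is the independence number of a graph $G=(V,E)$ and $\operatorname{mc}(G)$ is the size of its maximum cut. We use the following consequence of [1]: there is $\delta_0>0$ such that, for cubic graphs, computing either number with absolute error $\delta_0|E|$ is NP-hard. For background on t-norms see [8].

## II. t-norm forms on interval domain

A t-norm is a commutative, associative, nondecreasing operation $T$ on $[0,1]$ with identity $1$. In particular,
$$T(s,0)=0,\qquad T(s,1)=s,\qquad T(s,t)\le\min\{s,t\}.$$
It is *1-Lipschitz* if $|T(s,t)-T(s',t)|\le|s-s'|$ for all $s,s',t$. The Łukasiewicz t-norm is $T_L(s,t)=\max\{0,s+t-1\}$. The drastic t-norm $T_D$ is the one that vanishes on $[0,1)^2$.

Given fixed t-norms $T_{ij}$, a *t-norm form* and its optimal value are
$$f(x)=\sum_{i=1}^n(b_ix_i+a_{ii}x_i^2)+\sum_{i\ne j}a_{ij}T_{ij}(x_i,x_j),\qquad \overline f=\sup_{x\in[0,1]^n}f(x).$$
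The input consists of the rational coefficients, and $W$ denotes the sum of their absolute values. We freely add constants to forms. The supremum may be unattained or irrational, so we ask for rational approximations.

**Definition.** A class of forms is *easy* if $\overline f$ can be computed with error $\varepsilon W$ in time polynomial in the input size and $1/\varepsilon$, given approximate values of the interactions at rational points. It is *hard* if, for some $\delta>0$, computing $\overline f$ with error $\delta W$ is NP-hard, even when the coefficients come from a fixed finite set and each variable occurs in a bounded number of terms.

A hard class remains NP-hard with any fixed absolute error and at most $n^\varepsilon$ nonzero entries. To see this, scale the coefficients and append unused variables, as in [6, Proposition 1].

## III. Sparse forms with arbitrary t-norms

We begin with a single t-norm. Here one reduction works for all t-norms at once.

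**Proposition 1.** *From a graph $G$ one can construct in polynomial time coefficients $b_i=a_{ii}=0$ and $a_{ij}\in\{0,\pm1\}$ such that $\overline f=\alpha(G)$ whenever all $T_{ij}$ equal the same t-norm $T$.*

*Proof:* Take two variables $x_{v1},x_{v2}$ for each vertex $v$, and put
$$f(x)=\sum_{v\in V}T(x_{v1},x_{v2})-\sum_{uv\in E}\ \sum_{i,j\in\{1,2\}}T(x_{ui},x_{vj}).$$
The indicator vector of a maximum independent set gives the value $\alpha(G)$.

For arbitrary $x$, let $t_v=T(x_{v1},x_{v2})$ and $s_v=\max\{x_{v1},x_{v2}\}$. One of the four terms of an edge $uv$ is $T(s_u,s_v)$. If $s_u\le s_v$, this term is at least $T(s_u,s_u)\ge t_u$. Hence, with $S_\tau=\{v:t_v>\tau\}$,
$$f(x)\le\sum_v t_v-\sum_{uv\in E}\min\{t_u,t_v\}=\int_0^1\bigl(|S_\tau|-|E(S_\tau)|\bigr)\,d\tau\le\alpha(G).$$
The last inequality holds because deleting one end of each edge inside $S_\tau$ leaves an independent set. ∎

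**Corollary (to the proof).** For every t-norm, these forms are a hard class; take $G$ cubic. For general $G$, approximating $\overline f$ within a factor $n^{1-\varepsilon}$ is NP-hard, since the same holds for $\alpha(G)$ [15]. Adding $\beta\sum_i(x_i^2-x_i)$ with $\beta\ge0$ does not change $\overline f$. So the symmetrized matrix of coefficients can be made positive semidefinite, as assumed in [6].

Next we allow each pair of inputs its own t-norm.

**Proposition 2.** *Fix an arbitrary t-norm $T_{ij}$ for every pair $i\ne j$ of positive integers. Computing $\overline f$ with any fixed absolute error is NP-hard under polynomial-time Turing reductions, even with at most $n^\varepsilon$ nonzero entries.*

*Proof:* By scaling and padding, we may take the error to be $1/32$ and ignore sparsity. Given $G$, reserve variables $z_v$, $v\in V$, and $2|E|$ further disjoint pairs $(x,y)$. The letter $T$ will stand for the t-norm assigned to its two arguments.

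For each pair, query
$$\tau=\sup_{x,y}\bigl(x+y-2-T(x,y)\bigr).$$
If the answer is at most $-3/32$, then $\tau\le-1/16$, and the pair is of the *first kind*. Otherwise $\tau>-1/8$, so monotonicity gives $T(7/8,7/8)<1/8$, and the pair is of the *second kind*. One kind occurs at least $|E|$ times. Give each edge $e=uv$ its own pair of that kind.

*First kind:* Put $p(x,z)=2T(x,z)-x-z$ and
$$g_e=p(x,z_u)+p(y,z_v)-T(x,y),\qquad f_0=\sum_vz_v+16\sum_eg_e.$$
For binary $z$ we have $p(x,z)=-|x-z|$. Thus $\sup_{x,y}g_e$ equals $\tau$ if $z_u=z_v=1$, and equals $0$ for the other binary values.

*Second kind:* Put $p(x,z)=-72(x-\tfrac34)^2+37(T(x,z)-z)+\tfrac92z$ and
$$g_e=p(x,z_u)+p(y,z_v)+T(x,y)-x-y+1,\qquad f_0=\sum_v(1-z_v)+16\sum_eg_e.$$
Here $p(x,0)=-72(x-\frac34)^2$ and $p(x,1)=(1-x)(72x-73)\le x-1$. Both functions have maximum $0$.

If $z_u=1$ and $z_v$ is binary, then $g_e\le p(y,z_v)+T(x,y)-y\le0$. Equality holds when $x=1$ and $y$ maximizes $p(\cdot,z_v)$. The case $z_v=1$ is symmetric. Now let $z_u=z_v=0$. If $x,y\in[\frac58,\frac78]$, then $g_e\le\frac18-\frac54+1=-\frac18$. Otherwise $g_e\le-\frac{72}{64}+1=-\frac18$.

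For either kind, the supremum of $f_0$ with $z$ binary is therefore $\alpha(G)$. It remains to force $z$ to be binary. Let $d$ be the distance from $z_v$ to $\{0,1\}$. Rounding $z_v$ to the nearest integer decreases $T(x,z_v)$ by at most $d$, and all such terms have positive coefficients. So $f_0$ decreases by at most $W_0d$, where $W_0$ is the sum of the absolute values of its coefficients. Since $z_v-z_v^2\ge d/2$, the form
$$f=f_0+2W_0\sum_v(z_v^2-z_v)$$
satisfies $\overline f=\alpha(G)$. ∎

**Remark 1.** The proof in [6] asserts that a large multiple of $\sum_i(2x_i-1)^2$ makes a Lipschitz form convex. This fails for a positive multiple of $\min\{x_1,x_2\}$, whose concave kink persists. The statement in [6] is nevertheless true. If the $T_{ij}$ have a common Lipschitz constant $L\ge1$ in each variable, then $\tau\le-1/L$. The first construction, with $\lceil L\rceil$ in place of $16$, then works without queries. Note also that the nilpotent minimum, listed in [6] as Lipschitz, is discontinuous. Propositions 1 and 2 cover it, as well as the drastic t-norm.

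## IV. Forms with general interactions

Let $\Gamma$ be a family of bounded upper semicontinuous functions $\gamma:[0,1]^r\to\mathbb R$, where $r$ may depend on $\gamma$. A *$\Gamma$-form* is
$$f(x)=b^Tx+\sum_ea_e\gamma_e(x_{S_e}),\qquad a_e\ge0,\quad\gamma_e\in\Gamma,$$
where each $S_e$ is a tuple of distinct indices.

For a finite set $D\subset[0,1]$, the *basic relaxation* is the linear program
$$\operatorname{LP}_D(f)=\max\ \sum_ib_i\,\mathbb E_{\mu_i}[s]+\sum_ea_e\,\mathbb E_{\mu_e}[\gamma_e].$$
The maximum is over probability distributions $\mu_i$ on $D$ and $\mu_e$ on $D^{S_e}$ such that $\mu_e$ has marginal $\mu_i$ for each $i\in S_e$. Clearly $\operatorname{LP}_D(f)\ge\max_{D^n}f$. We call $\Gamma$ *LP-exact* if $\operatorname{LP}_D(f)\le\overline f$ for all $f$ and $D$.

**Proposition 3.** *Suppose that all functions in $\Gamma$ are continuous, or that $\Gamma$ contains $s\mapsto s^2$ or $s\mapsto-s^2$. Then $\Gamma$ is LP-exact or the class of $\Gamma$-forms is hard.*

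The proof occupies the rest of this section. A gap in the relaxation yields a symmetric form with no symmetric maximizer. We then show that a minimal symmetric set of maximizers is rigid enough to encode cuts. Expressing new functions by gadgets and reducing from maximum cut are standard in valued constraint satisfaction [4], [13]. So is the realization of a fractional solution on a finite cover; see [14].

### Expressible functions

The *expressible* functions are the smallest class of functions $[0,1]^k\to\mathbb R\cup\{-\infty\}$, $k\ge1$, that contains all $\Gamma$-forms with real coefficients and added constants, and is closed under

- permuting variables and adding dummy variables,
- sums and positive multiples,
- maximization over some of the variables,
- pointwise limits of nonincreasing sequences.

All these functions are upper semicontinuous, so their maxima are attained. A function on a subset of a cube is expressible if its extension by $-\infty$ is. A nonempty set is *definable* if the zero function on it is expressible. A point $x$ is *pinned* if $\{x\}$ is definable.

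Definable sets are compact. Their products, projections and nonempty finite intersections are definable. Subvectors and coordinate permutations of pinned points are pinned. Restricting to a definable set, or substituting a pinned point for some variables, preserves expressibility.

**Lemma 1.** *(a) The set of maximizers of an expressible function $h\not\equiv-\infty$ is definable and contains a pinned point.*

*(b) Let a finite group $\Pi$ permute the coordinates. Every definable $\Pi$-invariant set contains a minimal such set $M$. If $\varphi:M\to\mathbb R$ is expressible, then $\sum_{\pi\in\Pi}\varphi(\pi x)$ is constant on $M$, and $-\varphi$ is expressible.*

*Proof:* (a) The functions $k(h-\max h)$, $k=1,2,\dots$, decrease to $0$ on the maximizers and to $-\infty$ elsewhere. Maximizing the coordinates one after another then leaves a single point.

(b) By the Lindelöf property, a chain of compact sets has the same intersection as some countable subchain. For a chain of definable invariant sets, this intersection is nonempty, invariant and definable. Zorn's lemma gives $M$. The maximizers of $\sum_\pi\varphi(\pi x)$ form a definable invariant subset of $M$, hence all of $M$. So the sum is constant, and $-\varphi(x)$ differs from $\sum_{\pi\ne1}\varphi(\pi x)$ by a constant. ∎

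A *gadget* is a function $g(x)=c+\max_yf(x,y)$, where $f$ is a $\Gamma$-form with real coefficients. The next lemma returns from limits to gadgets.

**Lemma 2.** *Let $h$ be expressible, let $\psi$ be continuous with $\psi>h$ everywhere, let $P$ be a finite set on which $h$ is finite, and let $\varepsilon>0$. Then some gadget $g$ satisfies $g<\psi$ everywhere and $g>h-\varepsilon$ on $P$.*

*Proof:* A form is its own gadget. We check that the property, for all $\psi,P,\varepsilon$, survives each operation. Permutations and positive multiples are immediate. For a dummy variable $y$, use $\min_y\psi$ and the projection of $P$. For maximization over $y$, keep $\psi$ and extend each point of $P$ by a maximizing $y$.

If upper semicontinuous functions $h_k$ decrease to $h<\psi$, the compact sets $\{h_k\ge\psi\}$ are nested and have empty intersection. So $h_k<\psi$ for some $k$. This handles limits, since $h_k\ge h$.

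Finally, let $h=h_1+h_2$. Each $h_i$ is the limit of a strictly decreasing sequence of continuous functions. The same compactness argument gives continuous $\psi_i>h_i$ with $\psi_1+\psi_2<\psi$. Add gadgets for $(h_i,\psi_i,P,\varepsilon/2)$, using disjoint auxiliary variables. ∎

### Cut functions

A *cut function* is a symmetric, continuous, expressible function $\kappa:U\times U\to\mathbb R$, with $U$ definable, such that

- (C1) for some $y^0,y^1\in U$, we have $\kappa(y^0,y^1)=1$ and $\kappa(y^0,y^0)=\kappa(y^1,y^1)=0$;
- (C2) $\sum_{uv\in E}\kappa(y_u,y_v)\le\operatorname{mc}(G)$ for every graph $G$ and all $y_v\in U$.

**Lemma 3.** *If a cut function exists, the class of $\Gamma$-forms is hard.*

*Proof:* Put $\varepsilon=\delta_0/6$. By uniform continuity, there is $L$ such that on $U\times U$
$$\kappa(y',z')\le\kappa(y,z)+\varepsilon+L\|y-y'\|+L\|z-z'\|.$$
On the whole cube define
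$$\psi(y,z)=\varepsilon+\max_{y',z'\in U}\bigl(\kappa(y',z')-2L\|y-y'\|-2L\|z-z'\|\bigr).$$
This function is continuous and exceeds $\kappa$. Fix for each $y$ a nearest point $\hat y\in U$. Since $\|y'-\hat y\|\le2\|y'-y\|$ for $y'\in U$, we have $\psi(y,z)\le\kappa(\hat y,\hat z)+2\varepsilon$.

Apply Lemma 2 with $P=\{y^0,y^1\}^2$. The functions in $\Gamma$ are bounded, so we can make the coefficients of the gadget rational while changing it by at most $\varepsilon$. We obtain a fixed gadget $g$ with
$$g(y,z)\le\kappa(\hat y,\hat z)+3\varepsilon\ \text{ everywhere},\qquad g\ge\kappa-2\varepsilon\ \text{ on }P.$$

Given a cubic graph, take a block of variables $y_v$ for each vertex. For each edge take a copy of the form behind $g(y_u,y_v)$, with fresh auxiliary variables. By (C1) and (C2), their sum $f$ satisfies $|\overline f-\operatorname{mc}(G)|\le\delta_0|E|/2$. Its coefficients come from a finite set, each variable occurs boundedly often, and $W=O(|E|)$. Choose $\delta$ so that $\delta W\le\delta_0|E|/2$. ∎

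We also need a fact from convex geometry. Write $e_u$ for the unit vectors of $\mathbb R^d$.

**Lemma 4.** *Let $Z\subset\mathbb R^d$ be nonempty, compact and convex, and let $\sigma(t)=\max_{z\in Z}t^Tz$. Suppose that for all $t\in\mathbb R^d$ and $r>0$,*
$$\sigma(t+re_u)+\sigma(t-re_u)\quad\text{does not depend on }u.\tag{1}$$
*Then $Z$ is a translate of a Minkowski sum $\sum_{\chi\in\{\pm1\}^d}c_\chi[-\chi,\chi]$ of line segments, with $c_\chi\ge0$.*

*Proof:* Let $F(w)$ be the face of $Z$ on which $w^Tz$ is maximal. Its support function is
$$t\mapsto\lim_{\lambda\to\infty}\bigl(\sigma(t+\lambda w)-\lambda\sigma(w)\bigr);$$
see [12, Theorem 1.7.2]. So every $F(w)$ also satisfies (1). At $t=0$, condition (1) says that all coordinate widths are equal. The face $F(e_1)$ has width zero in the first coordinate, so it is a point.

Fix $u\ne1$. Condition (1) at the point $t+\lambda e_1$ with $r=\lambda$ reads
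$$\sigma(t)+\sigma(t+2\lambda e_1)=\sigma(t+\lambda(e_1+e_u))+\sigma(t+\lambda(e_1-e_u)).$$
Subtract the same identity for $t=0$ and let $\lambda\to\infty$. The result is an equality of support functions, which gives
$$Z+F(e_1)=F(e_1+e_u)+F(e_1-e_u).$$
Thus $Z$ is a translate of a sum of two sets satisfying (1), with $z_1+z_u$ constant on one and $z_1-z_u$ constant on the other.

Split $Z$ in this way with $u=2$, split both summands with $u=3$, and so on. Each new summand is a face of the previous one, so it keeps the earlier equations. Every final summand is therefore a point or a segment parallel to a vector in $\{\pm1\}^d$. ∎

### From a gap to a cut function

*Proof of Proposition 3:* Suppose that $\operatorname{LP}_D(f)>\overline f$. By Lemma 3 it suffices to construct a cut function.

*Step 1: a symmetric form with no symmetric maximizer.* The feasible region of the relaxation is a rational polytope. So for some $k$ there is an optimal solution whose probabilities are multiples of $1/k$. Write $\mu_i$ as the uniform distribution on a list $s_i^1,\dots,s_i^k$, with repetitions. Let $\Pi$ be the symmetric group on $\{1,\dots,k\}$. By the marginal constraints, there are $\rho_{e,i}\in\Pi$ such that $\mu_e$ is uniform on the list of tuples $(s_i^{\rho_{e,i}(j)})_{i\in S_e}$, $j=1,\dots,k$.

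In variables $x_{i,\pi}$, $\pi\in\Pi$, define the $\Gamma$-form
$$H(x)=\sum_{\pi\in\Pi}\Bigl(\sum_ib_ix_{i,\pi}+\sum_ea_e\gamma_e\bigl((x_{i,\rho_{e,i}\pi})_{i\in S_e}\bigr)\Bigr).$$
The group $\Pi$ acts on the second index by right multiplication, and $H$ is invariant. At $x_{i,\pi}=s_i^{\pi(1)}$ its value is $k!\operatorname{LP}_D(f)$. At a fixed point of the action, $x_{i,\pi}$ does not depend on $\pi$, so the value is at most $k!\,\overline f$. Hence no fixed point maximizes $H$.

*Step 2: reduction to a symmetry of order two.* Let $M$ be a minimal definable invariant set of maximizers of $H$, and let $m\in M$ be pinned. For a coordinate $p$ put $X_p=\{(\pi m)_p:\pi\in\Pi\}$. Its elements are pinned. The set $X_p$ depends only on the first index of $p$, so $X=\prod_pX_p$ contains a fixed point.

Suppose $H$ were a sum of univariate functions on $X$. Since all points $\pi m$ maximize $H$, each summand would be maximal at every element of its set $X_p$. Then all of $X$ would maximize $H$, contrary to Step 1.

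Consequently $H$ has a nonzero mixed difference on $X$ in some two coordinates $p,q$, for some values of the other coordinates. Substitute these pinned values, call the result $g(x_p,x_q)$, and put $h(y,z)=g(y_p,z_q)$ for $y,z\in M$. Then $h$ is expressible. Exchanging $y$ and $y'$ if necessary, we have pinned $y,y',z,z'\in M$ with
$$h(y,z)+h(y',z')-h(y,z')-h(y',z)>0.\tag{2}$$

By Lemma 1(b), the function
$$h^-(y,z)=\sum_{\pi\ne1}h(\pi y,z)-\sum_\pi h(\pi m,z)$$
is expressible on $M\times M$, since the subtracted sum is an expressible function of $z$ alone. If $z$ is pinned, Lemma 1(b) applied to $h(\cdot,z)$ gives $h(y,z)+h^-(y,z)=0$. By Lemma 1(a), therefore, $h+h^-\le0$ on all of $M\times M$.

For $x=(y,z)$ and $x'=(y',z')$ in $M\times M$, put
$$Q(x,x')=h(y,z)+h(y',z')+h^-(y,z')+h^-(y',z).$$
This function is real-valued, symmetric and expressible. It satisfies $Q(x,x)\le0$, while $\max Q>0$ by (2). If all functions in $\Gamma$ are continuous, so is $Q$.

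*Step 3: normalization.* Let $R$ be a minimal definable set of maximizers of $Q$ that is invariant under $(x,x')\mapsto(x',x)$. Lemma 1(b), applied to the coordinates, shows that $x+x'$ is constant on $R$. Thus
$$R=\{(x,\bar x):x\in U\},$$
where $U$ is definable and $x\mapsto\bar x$ is a point reflection of $U$. As $R$ is definable, replacing an argument $x\in U$ by $\bar x$ preserves expressibility. Lemma 1(b) now says that, for every expressible $\varphi:U\to\mathbb R$,
$$\varphi(x)+\varphi(\bar x)\text{ is constant on }U,\quad\text{and }-\varphi\text{ is expressible.}\tag{3}$$
If $\Gamma$ contains $s^2$ or $-s^2$, then $x_j^2+\bar x_j^2$ is constant as well as $x_j+\bar x_j$, for each coordinate $j$. In that case $U$ is finite. Under either hypothesis of the proposition, $Q$ is therefore continuous on $U\times U$.

For $x,y\in U$ let $K(x,y)=Q(x,y)+Q(\bar x,\bar y)$. This function is symmetric, continuous and expressible, and
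$$K(\bar x,y)=K(x,\bar y),\qquad K(x,x)<K(x,\bar x)=\max K.$$
The sum $K(x,y)+K(x,\bar y)$ is symmetric in $x$ and $y$. By (3), it does not depend on $y$ when $x$ is pinned. Hence it has one value $c<2\max K$ for all pinned $x$ and all $y$. Put
$$B=\frac{c-2K}{2\max K-c},\qquad\kappa=\frac{1-B}2.$$
Then $-B$ and $\kappa$ are expressible, $B\ge-1$, and $B(x,\bar x)=-1$. For pinned $x\in U$ and all $y\in U$ we get
$$B(\bar x,y)=B(x,\bar y)=-B(x,y),\qquad|B(x,y)|\le1,\qquad B(x,x)=1.\tag{4}$$
So (C1) holds with any pinned $y^0\in U$ and its reflection $y^1$.

*Step 4: proof of (C2).* By Lemma 1(a) it suffices to consider pinned points $y_v\in U$, $v\in V$. Let $Z\subset\mathbb R^V$ be the convex hull of the vectors $(B(y_v,y))_{v\in V}$, $y\in U$, and let $\sigma$ be its support function. Fix $t\in\mathbb R^V$ and $r>0$. By (3), both signs of $B(y_v,\cdot)$ are expressible. Hence so is
$$\varphi(x)=\max_{y\in U}\Bigl(\sum_vt_vB(y_v,y)-rB(x,y)\Bigr),\qquad x\in U.$$
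By (4), $\varphi(y_u)=\sigma(t-re_u)$ and $\varphi(\bar y_u)=\sigma(t+re_u)$. Thus (3) gives condition (1).

Also by (4), $Z=-Z$ and every coordinate has maximum $1$ on $Z$. Lemma 4 yields
$$Z=\sum_\chi c_\chi[-\chi,\chi],\qquad c_\chi\ge0,\quad\sum_\chi c_\chi=1.$$
The only point of this sum whose $v$th coordinate equals $1$ is $\sum_\chi c_\chi\chi_v\chi$. The point $(B(y_u,y_v))_{u\in V}$ of $Z$ has that property. Therefore $B(y_u,y_v)=\sum_\chi c_\chi\chi_u\chi_v$, and
$$\sum_{uv\in E}\kappa(y_u,y_v)=\sum_\chi c_\chi\sum_{uv\in E}\frac{1-\chi_u\chi_v}2\le\operatorname{mc}(G).$$
So $\kappa$ is a cut function. ∎

**Remark 2.** Let $\{z_0,z_1\}\subset[0,1]$ be definable, and let $h$ be real-valued and expressible on $\{z_0,z_1\}^2$ with
$$h(z_0,z_0)+h(z_1,z_1)<h(z_0,z_1)+h(z_1,z_0).\tag{5}$$
Positive scaling and the addition of an affine function turn $h$ into a cut function. So (5) implies hardness by Lemma 3 alone.

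## V. Tractable cases based on signs

We return to t-norm forms in which all $T_{ij}$ equal one t-norm $T$.

**Proposition 4.** *For every t-norm $T$, each of the nine classes in the table is easy or hard. Where the table gives a condition, the class is easy if the condition holds and hard otherwise.*

| Off-diagonal entries | $a_{ii}\ge0$ | $a_{ii}\le0$ | $a_{ii}$ arbitrary |
|---|---|---|---|
| $a_{ij}\ge0$ | always easy | for continuous $T$: $T$ is 1-Lipschitz | $T$ is 1-Lipschitz |
| $a_{ij}\le0$ | $T=T_D$ | for 1-Lipschitz $T$: $T=T_L$ | $T=T_D$ |
| $a_{ij}$ arbitrary | always hard | always hard | always hard |

*If $T$ is continuous, each of the three classes with zero diagonal is also easy or hard.*

*Proof:* The last row follows from Proposition 1. For the other rows define
$$T^+(s,t)=\lim_{\eta\downarrow0}T\bigl(s+\eta(1-s),\,t+\eta(1-t)\bigr),\qquad T^-(s,t)=\lim_{\eta\downarrow0}T\bigl((1-\eta)s,\,(1-\eta)t\bigr).$$
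By monotonicity, $T^-\le T\le T^+$, and both $T^+$ and $-T^-$ are upper semicontinuous. Let $f^*$ be the form $f$ with $T$ replaced by $T^+$ in the first row and by $T^-$ in the second. Then $f\le f^*$. Every value of $f^*$ is a limit of values of $f$, obtained by moving all coordinates simultaneously. So $\max f^*=\overline f$.

The forms $f^*$ are the $\Gamma$-forms for the family $\Gamma$ consisting of $T^+$ or $-T^-$ and the permitted functions among $\pm s^2$. Proposition 3 applies to every class in the statement. If $\Gamma$ is not LP-exact, the class is hard.

Suppose $\Gamma$ is LP-exact, and take $D=\{0,\frac1N,\dots,1\}$. Round all coordinates up to $D$ in the first row, and down in the second. No interaction term decreases, and the other terms change by at most $2W/N$ in total. Hence
$$\overline f-2W/N\le\operatorname{LP}_D(f)\le\operatorname{LP}_D(f^*)\le\overline f.$$
With $N=\lceil4/\varepsilon\rceil$ and values of $T$ accurate to $\varepsilon/2$, the linear program has error at most $\varepsilon W$. So the class is easy. It remains to verify the explicit entries.

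*Nonnegative entries, nonnegative diagonal:* We have
$$f(x)\le\sum_i(b_i+a_{ii})x_i+\sum_{i\ne j}a_{ij}\min\{x_i,x_j\}=\int_0^1f(x^\tau)\,d\tau,$$
where $x^\tau$ is the indicator vector of $\{i:x_i>\tau\}$. So the optimum is attained at a vertex. On the vertices, $f$ is a quadratic function with nonnegative off-diagonal entries, and it is maximized exactly by a minimum cut [11].

*Nonnegative entries, 1-Lipschitz $T$:* Such a t-norm is supermodular, by a theorem of Moynihan [10]. We recall the argument. Let $s\le s'$ and $t\le t'$. By continuity, $t=T(t',c)$ for some $c$, so
$$T(s',t)-T(s,t)=T(T(s',t'),c)-T(T(s,t'),c)\le T(s',t')-T(s,t').$$
Among all distributions with given marginals, the quantile coupling maximizes the expectation of a supermodular function; see [2]. Given a solution of the relaxation, let $x_i$ be the $\tau$-quantile of $\mu_i$, with one uniformly random $\tau$ for all $i$. The expected value of $f(x)$ is at least the value of that solution. So $\Gamma$ is LP-exact, whatever the diagonal.

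*Nonnegative entries, other $T$:* First, $T^+$ is not 1-Lipschitz either. Otherwise it would be continuous, and the inequalities $T^+((1-\eta)s,(1-\eta)t)\le T(s,t)\le T^+(s,t)$ would give $T=T^+$. Thus there are $s<s'$ and $t$ with
$$T^+(s',t)-T^+(s,t)>s'-s.\tag{6}$$
We claim that they can be chosen in an interval $[z_0,z_1]$, with $t<z_1$, such that $[z_0,z_1]$ and $\{z_0,z_1\}$ are definable and
$$T^+(x,z_0)=z_0,\qquad T^+(x,z_1)=x\qquad\text{for }x\in[z_0,z_1].\tag{7}$$
If the diagonal is arbitrary, take $[0,1]$. Its endpoints are the maximizers of $x^2-x$.

Now let the diagonal be nonpositive and let $T=T^+$ be continuous. The idempotents, that is, the points $z$ with $T(z,z)=z$, form a definable set. Indeed, this set is the projection of the set of maximizers of $2T(x,y)-x-y$. Each idempotent satisfies $T(x,z)=\min\{x,z\}$. For $x\ge z$ this follows from monotonicity, and for $x\le z$ from writing $x=T(z,c)$ and using associativity.

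So $t$ in (6) is not idempotent. Let $z_0<t<z_1$ be the nearest idempotents. Then (7) holds. The function $T(\cdot,t)$ is the identity below $z_0$ and is constant above $z_1$, so we may take $s,s'\in[z_0,z_1]$. Maximizing $-(x-\frac{z_0+z_1}2)^2$ over the idempotents defines $\{z_0,z_1\}$, and linear terms then pin both points. Maximizing $T(x,z_0)+T(x,z_1)-x$ defines $[z_0,z_1]$. This proves the claim.

For $z\in\{z_0,z_1\}$ put $\zeta=(z-z_0)/(z_1-z_0)\in\{0,1\}$. By (7), $x\zeta=T^+(x,z)-z_0+z_0\zeta$ for $x\in[z_0,z_1]$. Hence
$$-\bigl(x-s-(s'-s)\zeta\bigr)^2$$
is expressible on $[z_0,z_1]\times\{z_0,z_1\}$. Its maximizers define the relation $(x,z)\in\{(s,z_0),(s',z_1)\}$. In the same way, the relation $(y,z')\in\{(t,z_0),(z_1,z_1)\}$ is definable. Impose both relations and maximize $T^+(x,y)$ over $x,y$. The resulting function $h(z,z')$ has values
$$h(z_0,z_0)=T^+(s,t),\quad h(z_1,z_0)=T^+(s',t),\quad h(z_0,z_1)=s,\quad h(z_1,z_1)=s'.$$
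So (6) gives (5), and the class is hard.

*Nonpositive entries, nonnegative or arbitrary diagonal:* If $T=T_D$, then $T^-=0$, so $f^*$ is separable and is maximized exactly. Otherwise $T(c,c)>0$ for some $c<1$, and so $T^-(1,1)>0$. The set $\{0,1\}$ is definable by $x^2-x$, and $-T^-$ satisfies (5) on it.

*Nonpositive entries, nonpositive diagonal, 1-Lipschitz $T$:* If $T=T_L$, every term of $f$ is concave, and Jensen's inequality gives LP-exactness.

Next we show that $T(\frac12,\frac12)=0$ forces $T=T_L$. The Lipschitz bounds from the points $(\frac12,\frac12)$ and $(1,1)$ give $T=T_L$ on $[\frac12,1]^2$. For $s<\frac12$ and $s+t\ge1$, we have $s=T(\frac12,s+\frac12)$, and so
$$T(s,t)=T\bigl(\tfrac12,T(s+\tfrac12,t)\bigr)=T\bigl(\tfrac12,s+t-\tfrac12\bigr)=s+t-1.$$
Symmetry and monotonicity give $T=T_L$ everywhere.

Hence, if $T\ne T_L$, continuity gives $c<\frac12$ with $T(c,c)>0$. Consider
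$$f(x)=\sum_{i=1}^nx_i-\Bigl\lceil\frac n{T(c,c)}\Bigr\rceil\sum_{i<j}T(x_i,x_j).$$
If two coordinates exceed $c$, then $f(x)\le0$. So $\overline f\le1+(n-1)c<n/2$ for large $n$. Giving every pair the uniform distribution on $\{(0,1),(1,0)\}$ shows that $\operatorname{LP}_{\{0,1\}}(f)\ge n/2$. The class is hard by Proposition 3. ∎

**Remark 3.** For fixed $\varepsilon$, the algorithms above use only finitely many approximate values of $T$. So unless $\mathrm P=\mathrm{NP}$, none of the classes shown to be easy is hard, even if $T$ is not computable.

For nonnegative off-diagonal entries and an arbitrary diagonal, the six t-norms listed in [6] divide as follows:

- the product, minimum, Łukasiewicz and Hamacher t-norms are 1-Lipschitz, hence easy;
- the nilpotent minimum and the drastic t-norm are hard.

**A problem.** Does the dichotomy hold for discontinuous t-norms when the diagonal is zero and the other entries are nonpositive? Our proof does not cover this case, since Lemma 3 needs a continuous cut function. It would also be useful to describe all LP-exact t-norms in the middle column of the table explicitly.
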